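\documentclass{article}
\usepackage{times,geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Pp}{\Pi^{\perp}}
\newcommand{\Tpl}{\widehat{T}_{pl}}
\newcommand{\Tlin}{\widehat{T}_{lin}}
\newcommand{\Tquad}{\widehat{T}_{quad}}

\begin{document}
\title{A Short Proof of the Rates for Estimating\\ R\'enyi Divergence and Related Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Krishnamurthy, Kandasamy, P\'oczos and Wasserman gave convergence rates for three estimators of $\int p^\alpha q^\beta$, where $p$ and $q$ are densities of H\"older smoothness $s$ in dimension $d$, together with a minimax lower bound.
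We give short, self-contained proofs of both results, for the same estimators and tuning parameters.
The arguments rest on Taylor's formula, Parseval's identity and moments of order at most four.
They also repair a step in the original analysis of the bilinear term, attain the rate $n^{-1/2}$ at the endpoint $s=d/4$, and extend the lower bound to every nontrivial pair of exponents.
\end{abstract}

\section{Introduction}

How accurately can a divergence between two unknown densities be recovered from $n$ observations of each?
The question arises in two-sample testing and in learning problems whose inputs are distributions.
For the R\'enyi, Tsallis and $L_2^2$ divergences it comes down to estimating integrals of the form $\int p^\alpha q^\beta$.

Krishnamurthy, Kandasamy, P\'oczos and Wasserman~\cite{kkpw} studied the plug-in estimator of this integral and its first- and second-order corrections.
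Their main theorem gives the rates $n^{-s/(2s+d)}$, $n^{-1/2}+n^{-2s/(2s+d)}$ and $n^{-1/2}+n^{-3s/(2s+d)}$, respectively.
A companion lower bound shows that the parametric rate is out of reach when $s<d/4$.

In this note we prove both theorems without importing any statistical result. Four observations shorten the work.
\begin{enumerate}
\item Truncating a density estimate increases its error, at each point, by at most a constant factor.
Together with one fourth moment, this replaces a multinomial moment expansion and Bernstein's inequality.
\item The bias bound for the kernel, which is needed anyway, also bounds the Fourier tail of a H\"older function.
This replaces a dyadic embedding into a Sobolev ellipsoid, and removes the factor $n^\epsilon$ lost in~\cite{kkpw} at $s=d/4$.
\item All second-order terms are averages of one type of kernel, so one covariance count handles them.
This replaces a theorem of Laurent~\cite{laurent} and a separate variance calculation for the bilinear term.
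\item Both regimes of the lower bound follow from one family of perturbations of the uniform density and one convexity inequality.
This replaces the Hellinger bound of Birg\'e and Massart~\cite{bm}, the construction of bumps orthogonal to the derivative of the functional, and a reduction to random quadratic functionals.
\end{enumerate}
One step needs a new argument.
The bias bound for the bilinear term in~\cite{kkpw} is not valid for general bounded weights, and we obtain the required bound by linearizing the weight.

Section~\ref{sec:related} reviews earlier work and the origin of each ingredient.
Sections~\ref{sec:estimators} and~\ref{sec:results} give the estimators and the theorems.
Section~\ref{sec:proofs} proves the theorems, and Section~\ref{sec:discussion} lists some questions that we leave aside.
The appendices prove four short lemmas and two corollaries.

\subsection{Preliminaries}

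We observe independent samples $X_1,\dots,X_n\sim p$ and $Y_1,\dots,Y_n\sim q$, where $p,q$ are Lebesgue densities on $[0,1]^d$.
Functions on the cube are identified with their periodic extensions, and $\langle\cdot,\cdot\rangle$ is the inner product of $L_2=L_2([0,1]^d)$.
The three divergences are
\[
L_2^2=\int(p-q)^2,\qquad
D_\alpha=\frac{1}{\alpha-1}\log\int p^\alpha q^{1-\alpha},\qquad
S_\alpha=\frac{1}{\alpha-1}\Big(\int p^\alpha q^{1-\alpha}-1\Big),
\]
the last two being those of R\'enyi and Tsallis.
It costs nothing to treat the general functional
\[
T=T(p,q)=\int F(p(x),q(x))\,dx,\qquad F\in C^\infty\big((0,\infty)^2\big).
\]
The setting of~\cite{kkpw} is $F(u,v)=u^\alpha v^\beta$.
The von Mises expansion of $T$ is the Taylor expansion of $F$, integrated over $x$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $F$ and on the fixed parameters of the model and the estimators, but not on $n$, $p$, $q$ or $x$.
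We take $n$ large and, in defining the estimators, even.

\section{Related Work}
\label{sec:related}

For one density, the use of corrected pilot estimates and the smoothness threshold for the parametric rate go back to Bickel and Ritov~\cite{br}, Birg\'e and Massart~\cite{bm} and Laurent~\cite{laurent}.
The quadratic statistic below and the identity for its bias are Laurent's.
Gin\'e and Nickl~\cite{gn} give a short analysis for $\int p^2$ that includes the endpoint; no estimated weight appears in that problem.

For two densities, the closest work is~\cite{kkpw}, from which we take the estimators and the division of the error into a Taylor remainder and polynomial terms.
Its authors later gave upper and lower bounds for $L_2^2$ under a different smoothness condition~\cite{l2}.
Kandasamy et al.~\cite{kandasamy} treat general functionals by first-order corrections, which reach the parametric rate for $s\ge d/2$, and also prove a lower bound.
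Moon et al.~\cite{moon} study ensembles of plug-in estimators, and Berrett and Samworth~\cite{bs} prove efficiency of weighted nearest neighbor estimators.
These papers concern other estimators, and we know of no other proof of the second-order rate in~\cite{kkpw}.

Our tools are classical.
The covariance count is Hoeffding's~\cite{hoeffding}, and its expression through the operator norm and $L_2$ norm of a projection kernel is familiar from the theory of higher-order influence functions~\cite{robins,mukherjee}.
The kernel bias bound and the reduction to testing are textbook material~\cite{tsybakov}.
The Fourier tail bound is a form of Jackson's inequality, and comparing approximation methods through their Fourier multipliers is a standard device~\cite{shapiro}.
Linearizing a functional of a kernel estimate to expose a sample mean is also standard~\cite{gm}; we apply it to the bias of the bilinear statistic.

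In the lower bound, the second moment calculation for randomly signed bumps is Ingster's~\cite{ingster}, and we use the $d$-dimensional construction as presented by Arias-Castro, Pelletier and Saligrama~\cite{aps}.
Mukherjee, Tchetgen Tchetgen and Robins~\cite{mukherjee} use a $\chi^2$ comparison with the uniform density for functionals of one density.
Our contribution is to combine these tools into a brief and complete proof of the two-density theorems.

\section{The Estimators}
\label{sec:estimators}

Suppose that $p$ and $q$ take values in a known interval $[\kappa_l,\kappa_u]\subset(0,\infty)$.
For a kernel $K$, put $K_h(x)=h^{-d}\sum_{k\in\ZZ^d}K((x+k)/h)$ and
\[
\tilde p(x)=\frac1{n'}\sum_{i=1}^{n'}K_h(x-X_i),\qquad
\tilde q(x)=\frac1{n'}\sum_{i=1}^{n'}K_h(x-Y_i).
\]
Here $n'=n$ for the plug-in estimator and $n'=n/2$ for the corrected ones.
Thus the boundary is handled by periodic extension.\footnote{This is the convention required by the bias calculation in~\cite[Appendix C.1]{kkpw}, although the main text there speaks of mirroring. Literal reflection would not give the stated rates. For $d=1$, symmetric $K$ and $p'(0)\ne0$, it leaves a bias of order $h$ on an interval of length of order $h$. The first-order estimator of $\int p^2$ has bias $-\EE\|\hat p-p\|_2^2$, whose size is then at least of order $h^3$. This exceeds $n^{-1/2}$ when $s>5/2$.}
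Fix $0<\eta<\kappa_l$ and let $I=[\kappa_l-\eta,\kappa_u+\eta]$.
The truncated estimate $\hat p(x)$ equals $\tilde p(x)$ when $\tilde p(x)\in I$, and is otherwise any measurably chosen point of $I$.
Define $\hat q$ likewise.
This covers both clipping to $I$ and the replacement rule in~\cite[Appendix C.1]{kkpw}.

For $j\in\{0,1,2\}$, expand the degree-$j$ Taylor polynomial of $F$ at $(\hat p(x),\hat q(x))$ into monomials, as $\sum_{a+b\le j}\psi_{ab}(x)u^av^b$.
The weights $\psi_{ab}$ depend on $j$, and are uniformly bounded because $I$ is compact.
The von Mises approximation of order $j$ is
\[
T_j=\sum_{a+b\le j}\theta_{ab},\qquad \theta_{ab}=\int\psi_{ab}\,p^aq^b .
\]
The term $\hat\theta_{00}=\theta_{00}$ is known.
The others are estimated from the second halves of the samples.
For the linear terms, $\hat\theta_{10}$ and $\hat\theta_{01}$ are the sample means of $\psi_{10}(X_i)$ and $\psi_{01}(Y_i)$.

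For the second-order terms, let $\Pi$ be the orthogonal projection onto the trigonometric polynomials with frequencies in $\{-N,\dots,N\}^d$, and let $\Pp=\mathrm{Id}-\Pi$.
Let $\phi_1,\dots,\phi_m$ be a real orthonormal basis of this space, so $m=(2N+1)^d$.
To a bounded operator $A$ on $L_2$ we attach the kernel
\[
H_A(x,y)=\sum_{k=1}^m\phi_k(x)\,(A\phi_k)(y).
\]
Let $U_{pq}(A)$ be the average of $H_A(X_i,Y_{i'})$ over all $i,i'>n/2$.
Let $U_{pp}(A)$ and $U_{qq}(A)$ be the averages of $H_A(X_i,X_{i'})$ and $H_A(Y_i,Y_{i'})$ over distinct $i,i'>n/2$.
Identifying a weight with multiplication by it, set
\[
\hat\theta_{20}=U_{pp}(2\psi_{20}-\Pi\psi_{20}),\qquad
\hat\theta_{02}=U_{qq}(2\psi_{02}-\Pi\psi_{02}),\qquad
\hat\theta_{11}=U_{pq}(\psi_{11}),
\]
where $\Pi\psi$ is the operator $f\mapsto\Pi(\psi f)$.
Since $\Pi(\psi\phi_k)=\sum_{k'}\phi_{k'}\int\psi\phi_k\phi_{k'}$, these are exactly the quadratic and bilinear statistics of~\cite[Section 3]{kkpw}.

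The estimators $\Tpl$, $\Tlin$ and $\Tquad$ are the sums $\sum_{a+b\le j}\hat\theta_{ab}$ for $j=0,1,2$.
For $F(u,v)=u^\alpha v^\beta$ they are the three estimators of~\cite{kkpw}.

\section{Theoretical Results}
\label{sec:results}

\begin{definition}
Let $s,L>0$, and let $\ell$ be the largest integer strictly below $s$.
The \textbf{periodic H\"older class} $\Sigma(s,L)$ consists of the periodic, $\ell$ times continuously differentiable functions $f$ with
\[
|D^rf(x)-D^rf(y)|\le L\|x-y\|^{s-\ell}\qquad\text{for all $x,y$ and all $|r|=\ell$}.
\]
The norm $\|f\|_{C^s}$ is the least such $L$ plus $\max_{|r|\le\ell}\|D^rf\|_\infty$.
\end{definition}

Requiring the inequality only for $x,y$ in the cube changes $L$ by at most a factor depending on $d$, so either convention may be used.

\begin{assum}[Smoothness]\label{a:smooth}
The densities $p$ and $q$ lie in $\Sigma(s,L)$.
\end{assum}
\begin{assum}[Boundedness]\label{a:bound}
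They take values in $[\kappa_l,\kappa_u]\subset(0,\infty)$.
\end{assum}
\begin{assum}[Kernel]\label{a:kernel}
$K$ is bounded and supported in $(-1,1)^d$, with $\int K=1$ and $\int x^rK(x)\,dx=0$ for $1\le|r|\le\ell$.
\end{assum}
\begin{assum}[Tuning]\label{a:tuning}
$h\asymp n^{-1/(2s+d)}$ and $m\asymp n^{2d/(4s+d)}$; equivalently, $N\asymp n^{2/(4s+d)}$.
\end{assum}

These are the hypotheses of~\cite{kkpw}, where boundedness of $K$ is used in the proof.
Write $\Fcal$ for the class of densities allowed by Assumptions~\ref{a:smooth} and~\ref{a:bound}.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a:smooth}--\ref{a:tuning}, for every $s>0$ and uniformly over $p,q\in\Fcal$,
\begin{align*}
\EE|\Tpl-T|&\lesssim n^{-s/(2s+d)},\\
\EE|\Tlin-T|&\lesssim n^{-1/2}+n^{-2s/(2s+d)},\\
\EE|\Tquad-T|&\lesssim n^{-1/2}+n^{-3s/(2s+d)}.
\end{align*}
In particular, the rate is $n^{-1/2}$ for $\Tlin$ when $s\ge d/2$, and for $\Tquad$ when $s\ge d/4$.
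\end{theorem}

For a lower bound we need $\kappa_l<1<\kappa_u$, since otherwise $\Fcal$ has at most one member.

\begin{theorem}\label{thm:lower}
Suppose that $\kappa_l<1<\kappa_u$ and that the Hessian of $F$ at $(1,1)$ is not the zero matrix.
Let $\gamma_\star=\min\{4s/(4s+d),1/2\}$.
For every $\epsilon>0$ there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widehat T}\ \sup_{p,q\in\Fcal}\
\PP_{p,q}\big[\,|\widehat T-T(p,q)|\ge\epsilon n^{-\gamma_\star}\big]\ge c .
\]
\end{theorem}

For $F=u^\alpha v^\beta$ the entries of the Hessian are $\alpha(\alpha-1)$, $\alpha\beta$ and $\beta(\beta-1)$.
They all vanish only when $(\alpha,\beta)$ is $(0,0)$, $(1,0)$ or $(0,1)$, and then $T\equiv1$.
So Theorem~\ref{thm:lower} contains the lower bound of~\cite{kkpw}, and also the case $\alpha=\beta=1$ conjectured there.
The dependence of $c$ on $\epsilon$ cannot be removed in general, as Theorem~\ref{thm:upper} and Markov's inequality show for $s\ge d/4$.

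\subsection{Some examples}

Both theorems apply directly to the Kullback--Leibler divergence, with $F=u\log(u/v)$.
For the divergences in the introduction we have the following.

\begin{corollary}[R\'enyi and Tsallis]\label{cor:renyi}
Let $\alpha\notin\{0,1\}$, $F=u^\alpha v^{1-\alpha}$ and $B=(\kappa_u/\kappa_l)^{|\alpha|}$.
Clip any of the three estimators to $[1/B,B]$ and substitute it for the integral in $D_\alpha$ or $S_\alpha$.
Under Assumptions~\ref{a:smooth}--\ref{a:tuning}, the result has the corresponding rate in Theorem~\ref{thm:upper}.
Theorem~\ref{thm:lower} also holds with $D_\alpha$ or $S_\alpha$ in place of $T$.
\end{corollary}

\begin{corollary}[$L_2^2$]\label{cor:l2}
For $F=(u-v)^2$, Assumptions~\ref{a:smooth}--\ref{a:tuning} give $\EE|\Tquad-L_2^2|\lesssim n^{-\gamma_\star}$, which matches Theorem~\ref{thm:lower} for every $s$.
\end{corollary}

\section{Proofs}
\label{sec:proofs}

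\subsection{Upper Bound}

Write $\delta=n^{-s/(2s+d)}$, $z=(p,q)$, $\tilde z=(\tilde p,\tilde q)$ and $\hat z=(\hat p,\hat q)$.
Let $\Delta(x)=|\tilde z(x)-z(x)|$.
The class $\Fcal$ is bounded in $C^s$: a derivative of positive order of a periodic function has mean zero, so it is bounded by its oscillation, and one can descend from order $\ell$.

We use three lemmas, each proved in a few lines in Appendix~\ref{app:upper}.

\begin{lemma}[Approximation]\label{lem:approx}
For periodic $f\in C^s$, all $h>0$ and all $N\ge1$,
\[
\|f-K_h*f\|_\infty\lesssim h^s\|f\|_{C^s},\qquad
\|\Pp f\|_2\lesssim N^{-s}\|f\|_{C^s}.
\]
\end{lemma}

\begin{lemma}[Pilot estimates]\label{lem:pilot}
At every point, $|\hat z-z|\lesssim\Delta$, $|\hat z-\tilde z|\lesssim\Delta^2$, and $\EE\Delta^k\lesssim\delta^k$ for $1\le k\le4$.
\end{lemma}

\begin{lemma}[Second-order statistics]\label{lem:var}
For a fixed bounded operator $A$ and $(f,g)\in\{(p,p),(q,q),(p,q)\}$,
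\[
\EE\,U_{fg}(A)=\langle A\Pi f,g\rangle,\qquad
\Var U_{fg}(A)\lesssim\|A\|^2\Big(\frac1n+\frac m{n^2}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Taylor's formula on $I^2$ and Lemma~\ref{lem:pilot} give
\begin{equation}\label{eq:taylor}
\EE|T_j-T|\lesssim\int\EE|\hat z-z|^{j+1}\lesssim\delta^{j+1},\qquad j=0,1,2.
\end{equation}
Since $\Tpl=T_0$, this is the first claim.

Let $\EE'$ denote expectation given the first halves of the samples, which fix the weights.
Conditionally, the linear terms are unbiased sample means of bounded variables, and so have errors $O(n^{-1/2})$.
With~\eqref{eq:taylor}, this is the second claim.

For the third, Lemma~\ref{lem:var} gives
\begin{equation}\label{eq:sd}
\EE|\Tquad-\EE'\Tquad|\lesssim n^{-1/2}+\sqrt m/n .
\end{equation}
It also gives the conditional bias.
Since $\langle(2\psi-\Pi\psi)\Pi f,f\rangle=\int\psi\,[2f\,\Pi f-(\Pi f)^2]=\int\psi\,[f^2-(\Pp f)^2]$,
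\begin{equation}\label{eq:bias}
T_2-\EE'\Tquad=\int\psi_{20}(\Pp p)^2+\int\psi_{02}(\Pp q)^2+\langle\Pp p,\,q\psi_{11}\rangle .
\end{equation}
The first two terms are $O(N^{-2s})$ by Lemma~\ref{lem:approx}.

In the last term, $\psi_{11}=G(\hat z)$ with $G=\partial_u\partial_vF$.
This weight need not be continuous, so we compare $q\psi_{11}$ with its linearization
\[
W=q\,\big[G(z)+\nabla G(z)\cdot(\tilde z-z)\big].
\]
By Taylor's formula and Lemma~\ref{lem:pilot}, $|q\psi_{11}-W|\lesssim|\hat z-z|^2+|\hat z-\tilde z|\lesssim\Delta^2$.
As $\Pp$ is an orthogonal projection,
\[
\langle\Pp p,\,q\psi_{11}\rangle
=\langle\Pp p,\,\Pp\EE W\rangle+\langle\Pp p,\,W-\EE W\rangle+\langle\Pp p,\,q\psi_{11}-W\rangle .
\]
We bound the expected absolute values of these three terms.
\begin{enumerate}
\item The function $\EE W=q\,[G(z)+\nabla G(z)\cdot(K_h*z-z)]$ is bounded in $C^s$, by the product and chain rules and $\|K_h*f\|_{C^s}\le\|K\|_1\|f\|_{C^s}$.
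By Lemma~\ref{lem:approx}, the first term is $O(N^{-2s})$.
\item For fixed $g\in L_2$, the quantity $\langle g,\tilde p\rangle$ is the sample mean of the function $y\mapsto\int g(x)K_h(x-y)\,dx$, whose $L_2$ norm is at most $\|K\|_1\|g\|_2$.
Hence $\Var\langle g,\tilde p\rangle\lesssim\|g\|_2^2/n$, and likewise for $\tilde q$.
Taking for $g$ the two components of $q\,(\Pp p)\nabla G(z)$ shows that the second term contributes $O(n^{-1/2})$.
\item By Cauchy--Schwarz, the third contributes at most a constant times
\[
\|\Pp p\|_2\Big(\int\EE\Delta^4\Big)^{1/2}\lesssim N^{-s}\delta^2\le N^{-2s}+\delta^4 .
\]
\end{enumerate}
Combining these bounds with~\eqref{eq:taylor}--\eqref{eq:bias},
\[
\EE|\Tquad-T|\lesssim n^{-1/2}+\delta^3+\sqrt m/n+N^{-2s}.
\]
The last two terms are of order $n^{-4s/(4s+d)}$.
This is at most $n^{-1/2}$ when $s\ge d/4$, and at most $\delta^3$ when $s\le d/4$.
\end{proof}

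The last term of~\eqref{eq:bias} is the step mentioned in the introduction.
In~\cite[Appendix C.3]{kkpw} it is bounded through the inequality $|\langle\Pp p,q\psi\rangle|\le\|\psi\|_\infty|\langle\Pp p,\Pp q\rangle|$, which fails for $q\equiv1$ and $\psi=\Pp p\ne0$.

\subsection{Lower Bound}

We use the following form of Le Cam's argument, proved in Appendix~\ref{app:lower}.
It is informative for every finite $V$, which is what allows an arbitrary $\epsilon$ in Theorem~\ref{thm:lower}.

\begin{lemma}\label{lem:test}
Let $\PP_0$ be the law of the data under a pair of densities with $T=\tau$.
Let $\PP_1$ be a finite mixture of such laws under pairs with $T\ge\tau+2\rho$, where $\rho>0$.
If $\EE_0(d\PP_1/d\PP_0)^2\le V$, then every estimator satisfies $\PP_{p,q}[\,|\widehat T-T|\ge\rho\,]\ge1/(4V)$ under one of these pairs.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A nonzero quadratic form on $\RR^2$ cannot vanish at all of $(1,0)$, $(0,1)$ and $(1,1)$.
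So for one of these vectors $e$, the function $\varphi(t)=F((1,1)+te)$ has $\varphi''(0)\ne0$.
Changing the sign of $F$ if necessary, we may assume $\varphi''\ge2c_0>0$ near $0$.

\emph{The perturbations.}
Fix a smooth function $\omega$, compactly supported in $(0,1)^d$, with $\int\omega=0$ and $\int\omega^2=1$.
For an integer $J\ge1$ and signs $\lambda_k=\pm1$ indexed by $k\in\{0,\dots,J-1\}^d$, define on the cube
\[
\omega_\lambda(x)=\sum_k\lambda_k\,\omega(Jx-k),\qquad\text{so that}\qquad
\int\omega_\lambda=0,\quad\int\omega_\lambda\omega_{\lambda'}=J^{-d}\,\lambda\cdot\lambda' .
\]
The summands have disjoint supports, so for $|r|=\ell$,
\[
|D^r\omega_\lambda(x)-D^r\omega_\lambda(y)|\lesssim J^\ell\min\{1,J\|x-y\|\}\le J^s\|x-y\|^{s-\ell}.
\]
Hence there is $c_1>0$, independent of $J$ and $\lambda$, such that $1+t\omega_\lambda\in\Fcal$ and $\varphi''(t\omega_\lambda)\ge2c_0$ whenever $0\le t\le c_1J^{-s}$.

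Let $\PP_{t,\lambda}$ be the law of the data when $(p,q)=(1,1)+t\omega_\lambda e$.
Under it, $\nu\in\{n,2n\}$ observations have density $1+t\omega_\lambda$, and any others are uniform.
The functional equals $\tau_\lambda(t)=\int\varphi(t\omega_\lambda)$.
We have $\tau_\lambda'(0)=0$ and $\tau_\lambda''\ge2c_0\int\omega_\lambda^2=2c_0$, so
\[
\tau_\lambda(t_1)-\tau_\lambda(t_0)\ge c_0(t_1^2-t_0^2)\qquad\text{for }0\le t_0\le t_1\le c_1J^{-s}.
\]
We will choose $t_1^2-t_0^2=(2\epsilon/c_0)\,n^{-\gamma_\star}$.
By Lemma~\ref{lem:test} with $\rho=\epsilon n^{-\gamma_\star}$, it then suffices to keep the second moment of the likelihood ratio bounded as $n\to\infty$.
From here on, constants may depend on $\epsilon$.

\emph{The case $s\le d/4$.}
Take $t_0=0$ and $J=\lfloor(c_1/t_1)^{1/s}\rfloor\asymp n^{2/(4s+d)}$.
Let $\PP_0$ be the uniform law, and let $\PP_1$ be the average of $\PP_{t_1,\lambda}$ over all $\lambda$.
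For independent uniform sign vectors $\lambda,\lambda'$, the inequalities $1+x\le \exp(x)$ and $\cosh x\le \exp(x^2/2)$ give
\[
\EE_0\Big(\frac{d\PP_1}{d\PP_0}\Big)^2
=\EE_{\lambda,\lambda'}\big(1+t_1^2J^{-d}\,\lambda\cdot\lambda'\big)^\nu
\le\cosh\big(\nu t_1^2J^{-d}\big)^{J^d}
\le\exp\big(\nu^2t_1^4J^{-d}/2\big).
\]
The exponent is of order $n^2\,n^{-8s/(4s+d)}\,n^{-2d/(4s+d)}=1$.

\emph{The case $s>d/4$.}
Take $J=1$, $\lambda=1$ and $t_0=c_1/2$.
Then $t_1-t_0\lesssim n^{-1/2}$, and $t_1\le c_1$ for large $n$.
With $\PP_0=\PP_{t_0,\lambda}$ and $\PP_1=\PP_{t_1,\lambda}$,
\[
\EE_0\Big(\frac{d\PP_1}{d\PP_0}\Big)^2
=\Big(1+(t_1-t_0)^2\int\frac{\omega^2}{1+t_0\omega}\Big)^\nu
\le\exp\big(\nu(t_1-t_0)^2/\kappa_l\big)=O(1).\qedhere
\]
\end{proof}

\section{Discussion}
\label{sec:discussion}

The rates of~\cite{kkpw} follow from pointwise Taylor expansions and low-order moments, and the product form of the integrand plays no role.
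Three matters lie outside this argument.
\begin{enumerate}
\item For $s<d/4$, Theorems~\ref{thm:upper} and~\ref{thm:lower} leave the same gap as in~\cite{kkpw}.
For one density, third-order corrections close it~\cite{kp}.
Do they admit an equally short analysis for two?
\item The tuning parameters depend on $s$.
Adaptation requires further ideas, such as those in~\cite{gn,mukherjee}.
\item The lower bound on the densities keeps the derivatives of $F$ bounded.
Densities that approach zero call for a different analysis, as in~\cite{bs}.
\end{enumerate}

\appendix

\section{Proofs of the Lemmas for the Upper Bound}
\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:approx}}

We have $(K_h*f)(x)=\int_{\RR^d}K(y)f(x-hy)\,dy$.
Replacing $f$ by its degree-$\ell$ Taylor polynomial at $x$ changes this integral by $O(h^s\|f\|_{C^s})$, and by Assumption~\ref{a:kernel} the new integral equals $f(x)$.
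This is the first bound.

Let $\widehat K(\xi)=\int K(y)\exp(-2\pi i\,\xi\cdot y)\,dy$.
By the Riemann--Lebesgue lemma there is $R>0$ such that $|\widehat K(\xi)|\le1/2$ for $\|\xi\|_\infty\ge R$.
The map $f\mapsto f-K_{R/N}*f$ multiplies the $k$th Fourier coefficient by $1-\widehat K(Rk/N)$, which has modulus at least $1/2$ when $\|k\|_\infty>N$.
Parseval's identity and the first bound now give
\[
\|\Pp f\|_2\le2\|f-K_{R/N}*f\|_2\lesssim N^{-s}\|f\|_{C^s}.
\]

\subsection{Proof of Lemma~\ref{lem:pilot}}

Where $\hat z=\tilde z$, the first two claims are trivial.
Elsewhere $\Delta\ge\eta$, so $|\hat z-z|\lesssim1\lesssim\Delta$ and $|\hat z-\tilde z|\lesssim1+\Delta\lesssim\Delta^2$.

For the moments, Jensen's inequality reduces us to $k=4$.
The bias of $\tilde p(x)$ is $O(h^s)=O(\delta)$ by Lemma~\ref{lem:approx}.
Its centered part is the mean of $n'$ independent copies of $\xi=K_h(x-X_1)-\EE K_h(x-X_1)$.
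Since $p$ and $K$ are bounded, $\EE\xi^2\lesssim h^{-d}$ and $\EE\xi^4\lesssim h^{-3d}$.
As $(nh^d)^{-1}\asymp\delta^2$,
\[
\EE\big(\tilde p(x)-\EE\tilde p(x)\big)^4
\le\frac{\EE\xi^4}{(n')^3}+\frac{3(\EE\xi^2)^2}{(n')^2}
\lesssim(nh^d)^{-3}+(nh^d)^{-2}\lesssim\delta^4 .
\]
The same holds for $\tilde q$.

\subsection{Proof of Lemma~\ref{lem:var}}

By the definition of $H_A$ and orthonormality,
\[
\int H_A(x,\cdot)f(x)\,dx=A\Pi f,\qquad
\int H_A(\cdot,y)g(y)\,dy=\Pi A^*g,\qquad
\iint H_A^2=\sum_k\|A\phi_k\|_2^2\le m\|A\|^2 .
\]
The first identity gives the mean.
The variance is the average of the covariances of all pairs of summands, and the number of pairs is of order $n^4$.
Summands with no observation in common are independent.

There are $O(n^3)$ pairs with exactly one observation in common.
Their covariance is that of their conditional means given this observation.
Each conditional mean is $A\Pi f$ or $\Pi A^*g$ evaluated there, and has second moment at most $\kappa_u^2\|A\|^2$, because $\|f\|_2^2,\|g\|_2^2\le\kappa_u$.
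So the covariance is at most $\kappa_u^2\|A\|^2$.

The remaining $O(n^2)$ pairs share both observations, and have covariance at most $\kappa_u^2\iint H_A^2\le\kappa_u^2m\|A\|^2$.
Adding the two contributions gives the variance bound.

\section{Proofs of Corollaries~\ref{cor:renyi} and~\ref{cor:l2}}

In Corollary~\ref{cor:renyi}, $T=\int(p/q)^\alpha q$ lies in $[1/B,B]$.
On this interval, the maps taking $T$ to $D_\alpha$ and to $S_\alpha$ are Lipschitz with Lipschitz inverses.
Clipping an estimator to an interval containing its target never increases the error.
Thus an estimator of $T$ yields an estimator of either divergence, and conversely, with the error multiplied by at most a constant.
Both theorems therefore transfer.

In Corollary~\ref{cor:l2}, $F$ equals its second-order Taylor polynomial.
So $T_2=T$, $\psi_{20}=\psi_{02}=1$ and $\psi_{11}=-2$.
The right side of~\eqref{eq:bias} is then $\|\Pp(p-q)\|_2^2\lesssim N^{-2s}$.
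With~\eqref{eq:sd}, the error is $O(n^{-1/2}+n^{-4s/(4s+d)})=O(n^{-\gamma_\star})$.

\section{Proof of the Lemma for the Lower Bound}
\label{app:lower}

To prove Lemma~\ref{lem:test}, let $E=\{\widehat T\ge\tau+\rho\}$ and note that $V\ge1$.
If $\PP_1(E)\le1/2$, then some component of $\PP_1$ gives probability at least $1/2\ge1/(4V)$ to the complement of $E$, where its error exceeds $\rho$.
Otherwise, Cauchy--Schwarz gives $1/4\le\PP_1(E)^2\le V\,\PP_0(E)$, and on $E$ the error under $\PP_0$ is at least $\rho$.

\end{document}
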